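# The Price of Control for Nash Stability in Gaussian Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many agents a controller must add or delete to steer a typical additive hedonic game. The $n$ agents have independent standard Gaussian utilities, and the outcome must be exactly Nash stable. Our main theorem covers every goal on partitions into $k$ nearly equal coalitions, where $(1+\varepsilon)\log_2 n\le k\le n^{o(1)}$. Suppose an $e^{-\beta}$ fraction of all assignments meets the goal, with $k\log k\ll\beta\le n^{1/4}$. Then it is necessary and sufficient to have $e^{(1+o(1))\beta}$ interventions to choose from, provided each leaves out at most $n^{1/4}$ agents.

With high probability, it takes $\Theta(\log\log n)$ deletions to obtain coalition sizes within a factor of two, and $(\frac12+o(1))k$ deletions to obtain $k$ equal coalitions. Dictating a split of $t$ given agents into $k$ equal groups, for $k^2\le t\le n^{o(1)}$, takes $(1+o(1))\,t\ln k/\ln n$ deletions, even when partitions of every shape are allowed.

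## 1 Introduction

In a hedonic game [7], agents split into coalitions, and each agent cares only about the members of its own coalition. Under additive preferences [3], an agent assigns a number to every other agent and values a coalition by the sum. A partition is *Nash stable* (NS) if nobody gains by moving to another coalition or by leaving to be alone.

Chen, Guttmann, Mustajbašić, and Simola [5] recently brought *control*, a notion from voting [2], to these games. An outside party adds agents (AddAg) or deletes agents (DelAg) so that some stable partition meets a goal, such as placing two given agents together. For additive preferences and Nash stability, their problems with target agents are NP-hard even when no action is allowed. This hardness says little about the actions themselves. How much power does one added or deleted agent give?

We answer this for independent Gaussian utilities known to the controller. For a wide range of goals, choosing one agent from a pool of $p$ buys about $\log_2p$ bits of control over the outcome.

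**Our contributions.**

- We prove a threshold for arbitrary goals on partitions into $k$ nearly equal coalitions, where $(1+\varepsilon)\log_2n\le k\le n^{o(1)}$ (Theorem 1). For interventions that leave out at most $n^{1/4}$ agents and goals of density at least $\exp(-n^{1/4})$, the bounds depend only on $k$, the density, and the number of interventions.
- We determine the *price*, meaning the least number of actions, of several natural goals (Theorem 2 and Table 1). Keeping agents apart is a destructive goal of the kind proposed for study in [5]. The lower bounds for goals with target agents hold over all partitions.
- We show that successful attacks with nearly equal coalitions are very sensitive to the input. If a procedure finds them with high probability, then replacing one random agent makes its output look unrelated to the previous one (Theorem 3).

| Goal for the NS partition | Range | Price, with high probability |
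|---|---|---|
| Coalition sizes within a factor of 2 | | $\Theta(\log\log n)$ |
| $k$ coalitions of equal size | $k\ge(1+\varepsilon)\log_2n$ | $(\frac12+o(1))\,k\ln n/\ln p$ |
| $k$ targets pairwise apart | $k\ge\ln^3n$ | $\Theta(k\ln k/\ln p)$ |
| $t$ targets in $k$ given equal groups | $k\ge(1+\varepsilon)\log_2n$, $t\ge k^2$ | $(1+o(1))\,t\ln k/\ln p$ |
| $t$ targets together | $t\ge\ln^3n$ | $\Omega(t/\ln p)$ and $O(t\ln\ln n/\ln p)$ |

*Table 1. Prices in Gaussian games, for $k,t\le n^{o(1)}$. The pool has $p=n^{\Omega(1)}$ agents, and $p\le n^{1/4}$ for AddAg.*

**Related work.** Symmetric additive games always have NS partitions [3]. Without symmetry, deciding existence is NP-complete [11]. In voting, Xia [12] showed that, for a broad class of rules and independent votes, the number of operations needed to steer an election is $0$, $\Theta(\sqrt n)$, $\Theta(n)$, or infinite. We know of no earlier typical-case analysis of control in hedonic games.

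Bullinger and Kraiczy [4] introduced random additive games. For utilities uniform on $(-1,1)$, they construct individually stable partitions and state that NS partitions exist with vanishing probability. Their argument bounds by $k^{-n}$ the probability that a partition into $k$ coalitions is NS. That estimate fails for unequal sizes in our model: for fixed $k$, one large coalition and $k-1$ pairs are NS with probability $2^{-n+o(n)}$. We therefore prove our own counting bound and do not use their statement.

The proof of Theorem 1 adapts the method of Perkins and Xu [10] for the symmetric perceptron [1]. They add constraints one at a time, maintain that typical pairs of solutions are nearly orthogonal, and use sampled solutions to exclude sudden losses. Here each agent is both a variable and a constraint, the number of labels grows, and the starting set is arbitrary. The overlap map in Lemma 5 is in the spirit of Derrida and Pomeau [6]. Fixed points of asymmetric spin systems were studied in physics in [9].

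**Outline of the paper.** Section 2 defines the model. Section 3 analyzes pairs of candidate outcomes. Section 4 proves the threshold, Section 5 derives its consequences, and Section 6 lists open questions.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume that $n$ is large. *With high probability* (whp) means with probability $1-o(1)$. The letter $C$ denotes absolute constants that may change from line to line, and $\Phi$ is the standard normal distribution function.

**Definition 1 (Gaussian game).** The agents are $V=[n]$. The utilities $\mu_i(j)$, for ordered pairs $i\ne j$, are independent $N(0,1)$ variables. Agent $i$ values a coalition $S\ni i$ at $\sum_{j\in S\setminus\{i\}}\mu_i(j)$. We call $\mu_i$ the *row* of $i$.

**Control problems.** A *pool* $W\subseteq V$ of $p\ge n^\alpha$ agents is fixed in advance, where $\alpha>0$ is constant. Target agents are also fixed in advance and lie outside $W$.

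- In DelAg, everyone is initially present, and an action deletes a member of $W$.
- In AddAg, only $V\setminus W$ is initially present, and an action adds a member of $W$. Here we assume $p\le n^{1/4}$.

The *price* of a goal is the least number of actions after which the present agents have an NS partition meeting the goal.

An intervention is described by its *absent set* $D$. For $1\le d\le n^{o(1)}$, the number of absent sets reachable with at most $d$ actions is
$$\exp\big((1+o(1))\,d\ln p\big),\tag{1}$$
and each has size at most $n^{1/4}$.

**Near-even labelings.** We call $k=k(n)$ *admissible* if $(1+\varepsilon)\log_2n\le k\le n^{o(1)}$ for a fixed $\varepsilon>0$. Throughout, $k$ is admissible and
$$m=n/k,\qquad w=(\ln k)/k.$$
The notation $\tilde O$ hides factors $k^{O(1)}=n^{o(1)}$.

**Definition 2.** Let $|D|\le n^{1/4}$. A labeling $V\setminus D\to[k]$ is *near-even* if each label is used $m\pm\sqrt n/k^4$ times. Its label classes are its coalitions. The *density* of a set of labelings is its size divided by $k^{n-|D|}$.

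A *state* $s=(D,\sigma)$ consists of such a set $D$ and a vector $\sigma\in[k]^V$ that is near-even on $V\setminus D$. The labels on $D$ are dummies. Two states are *equivalent* if they have the same absent set and induce the same partition of the present agents.

Let $X^i_a(s)$ be the sum of $\mu_i(j)$ over $j\notin D\cup\{i\}$ with $\sigma_j=a$. Write $\operatorname{top}x$ for the index of the largest coordinate of $x$. For $i\notin D$, put
$$\chi_i(s)=k\,\mathbf 1[\operatorname{top}X^i(s)=\sigma_i],\qquad \chi_i^+(s)=\chi_i(s)\,\mathbf 1[\max_aX^i_a(s)>0].$$
For $i\in D$, both equal $1$. These variables depend only on row $i$. Almost surely, $s$ is NS exactly when every $\chi_i^+(s)$ is positive.

## 3 Structural Observations

**Gaussian facts.** The $N(0,N-1)$ density is at most $\sqrt{N/(N-1)}$ times the $N(0,N)$ density. This gives the following.

**Observation 1.** *Suppose an event depends on $N\ge2$ independent standard Gaussians only through their sum, and otherwise on independent variables. Dropping one summand multiplies its probability by at most $\sqrt{N/(N-1)}$. The $N$-th power of this factor is at most $2$.*

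**Lemma 1.** *Let $E\subseteq\mathbb R^r$ be Borel and let $z$ be standard Gaussian. For symmetric $K$ with $\|K\|_F\le1/4$, let $F(K)$ be the probability of $E$ under $N(0,\mathrm{Id}+K)$.*

*(a) We have $F'(0)[K]=\frac12\mathbb E[\mathbf 1_E(z)(z^\top Kz-\operatorname{tr}K)]$, which is at most $\|K\|_F$ in absolute value. The second derivative of $F$ has norm $O(r^2)$.*

*(b) We have $F(K)\le2\sqrt{F(0)}$.*

*Proof.* For (a), differentiate the density. In directions of unit Frobenius norm, the first two derivatives of its logarithm are $O(r+|z|^2)$. Also $\operatorname{Var}(z^\top Kz)=2\|K\|_F^2$. For (b), the likelihood ratio has second moment $\det(\mathrm{Id}-K^2)^{-1/2}\le4$. Apply Cauchy–Schwarz. ∎

Let $H$ be the orthogonal projection of $\mathbb R^k$ onto $\mathbf 1^\perp$, so that $\operatorname{top}Hx=\operatorname{top}x$. For $x$ standard Gaussian on $\mathbf 1^\perp$, symmetry gives
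$$\mathbb E\big[x\,\mathbf 1[\operatorname{top}x=a]\big]=\kappa He_a,\qquad \kappa=\frac{\mathbb E\max_ax_a}{k-1}\le\frac{\sqrt{2\ln k}}{k-1}.\tag{2}$$
Put $w_1=k\kappa^2\le3w$.

**Lemma 2.** *Let $x,y$ be jointly Gaussian, each standard on $\mathbf 1^\perp$, with cross-covariance of operator norm $\rho$. If $u,v\in\mathbf 1^\perp$ and $|u|^2=|v|^2=k$, then*
$$\mathbb E[u_{\operatorname{top}x}\,v_{\operatorname{top}y}]\le\rho-\tfrac12\rho(1-\rho).$$

*Proof.* Both factors have mean $0$ and variance $1$. By (2), their Hermite components of degree one have variance $w_1$. Rotate $x$ and $y$ so that the cross-covariance is diagonal. By Mehler's formula, components of different degrees are uncorrelated, and those of degree $j$ have correlation at most $\rho^j$. The expectation is thus at most $w_1\rho+(1-w_1)\rho^2$, and $w_1\le1/2$. ∎

**Overlaps.** For $\sigma,\sigma'\in[k]^V$ and $T\subseteq V$, let $N^T_{ab}$ count the agents $i\in T$ with $(\sigma_i,\sigma'_i)=(a,b)$. Define
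$$I(T)=\sum_{a,b}N^T_{ab}\ln\frac{k^2N^T_{ab}}{|T|},\qquad I(\emptyset)=0.$$
This is $|T|$ times a relative entropy, so convexity gives $I(V)\le I(T)+I(V\setminus T)$.

A pair is *near* if $I(V)\le n^{9/10}$, and *far* otherwise. Thus near pairs have nearly independent labels. For them, Pinsker's inequality gives
$$|N^V_{ab}-n/k^2|\le n^{19/20}=o(n/k^2).\tag{3}$$
For $f:[k]^2\to\mathbb R$, let $\|f\|_2$ be the root mean square of its values.

**Lemma 3.** *(a) If the values of $f$ sum to zero and $\delta\ge\|f\|_\infty$ is positive, then*
$$\Big|\sum_{i\in T}f(\sigma_i,\sigma'_i)\Big|\le\delta I(T)+|T|\,\|f\|_2^2/\delta.$$

*(b) If $\sigma,\sigma'$ are independent and uniform, then $\mathbb Ee^{I(T)/2}\le e^{2k^2}$.*

*Proof.* For (a), apply the variational formula for relative entropy to $\pm f/\delta$, using $e^x\le1+x+x^2$ for $|x|\le1$.

For (b), let $T\neq\emptyset$. The counts are independent Poisson variables of mean $\lambda=|T|/k^2$, conditioned on having total $|T|$. That event has probability at least $1/(3\sqrt n)$. On it, $I(T)=\sum_{a,b} h(N^T_{ab})$ with $h(x)=x\ln(x/\lambda)-x+\lambda$. For such a Poisson variable $N$, Chernoff's bound gives $\Pr[h(N)\ge y]\le2e^{-y}$, so $\mathbb Ee^{h(N)/2}\le3$. Hence $\mathbb Ee^{I(T)/2}\le3\sqrt n\,3^{k^2}\le e^{2k^2}$. ∎

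For states $s=(D,\sigma)$ and $s'=(D',\sigma')$, write
$$g_i(s,s')=\mathbb E[\chi_i(s)\chi_i(s')].$$
Take independent standard Gaussians $(\gamma_j)_{j\in V}$ and put
$$X_a=\sum_{j\notin D,\ \sigma_j=a}\gamma_j,\qquad Y_b=\sum_{j\notin D',\ \sigma'_j=b}\gamma_j,\qquad P_{ab}=\Pr[\operatorname{top}X=a,\ \operatorname{top}Y=b].$$
Dropping $\gamma_i$ from $(X,Y)$ gives the law of $(X^i(s),X^i(s'))$.

**Near pairs.** The small factor $w$ in the next lemma is what makes the threshold sharp.

**Lemma 4.** *(a) Every state satisfies $\mathbb E\chi_i(s)=1+O(n^{-1/2})$ and $\prod_{i\in V}\mathbb E\chi_i(s)\le e^k$.*

*(b) Let $s,s'$ be near and let $|T|=r\ge1$. Put $\theta_r=\sqrt{r/n}+n^{-1/25}$. Then*
$$\Big|\sum_{i\in T}(g_i(s,s')-1)\Big|+\Big|\sum_{i\in T}(\mathbb E\chi_i(s)-1)\Big|\le Cw\theta_r\big(I(V)+I(T)+k^2\big).$$

*Proof.* Consider a near pair and let $\eta=\sqrt{(I(V)+k^2)/n}\le2n^{-1/20}$. Write the covariance of $(HX,HY)/\sqrt m$ on $\mathbf 1^\perp\times\mathbf 1^\perp$ as $\mathrm{Id}+K$. By near-evenness, both diagonal blocks of $K$ have Frobenius norm at most $k^{-5/2}n^{-1/2}$.

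The off-diagonal block is $R=HN^{V\setminus(D\cup D')}H/m$. For $0\le x\le2\lambda$ we have $x\ln(x/\lambda)-x+\lambda\ge(x-\lambda)^2/(4\lambda)$. With (3), this gives $\sum_{a,b}(N^V_{ab}-n/k^2)^2\le4nI(V)/k^2$. Therefore $\|R\|_F\le2\sqrt{I(V)/n}+2n^{1/4}/m$, and
$$\|K\|_F\le C\eta.\tag{4}$$

Let $f(a,b)=k^2P_{ab}-1$. Its values sum to zero. Apply Lemma 1(a) to the event $E$ that the two top indices are $a$ and $b$, for which $F(0)=k^{-2}$. By (2),
$$f(a,b)=kw_1R_{ab}+O(n^{-1/2})+\tilde O(\eta^2).$$
Since $n^{-1/2}\le w\eta$, we obtain $\|f\|_2\le Cw\eta$ and $\|f\|_\infty\le k\|f\|_2\le wn^{-1/25}$.

Suppose $i\notin D\cup D'$ has labels $(a,b)$. Dropping $\gamma_i$ replaces $K$ by $K-vv^\top/m$, where $v=(He_a,He_b)$. This changes $F$ by $-F'(0)[vv^\top]/m+\tilde O(\eta/m)$. For the standard normal variable $\zeta=\langle z,v\rangle/|v|$, splitting at $\zeta^2=10\ln k$ gives
$$|F'(0)[vv^\top]|\le\mathbb E[\mathbf 1_E(\zeta^2+1)]\le Ck^{-2}\ln k.$$
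Consequently
$$|g_i(s,s')-1-f(\sigma_i,\sigma'_i)|\le Cwk^2/n.\tag{5}$$

For an arbitrary state $s$, apply the same argument to $X$ alone. The function $f_1(a)=k\Pr[\operatorname{top}X=a]-1$ sums to zero and satisfies
$$\|f_1\|_\infty\le n^{-1/2},\qquad|\mathbb E\chi_i(s)-1-f_1(\sigma_i)|\le Cwk^2/n\quad(i\notin D).\tag{6}$$
If the coalitions have sizes $n_a$, Observation 1 gives
$$\prod_i\mathbb E\chi_i(s)\le2^k\exp\Big(\sum_a(n_a-m)f_1(a)\Big)\le e^k.$$
This proves (a).

For (b), each agent in $D\cup D'$ has error $\tilde O(\eta)$ in (5) and (6), by (a). So replacing the summands by $f$ or $f_1$ changes either sum by at most $Cwk^2r/n+\tilde O(n^{1/4}\eta)$, which is within the claimed bound. Lemma 3(a) with $\delta=w\theta_r$ bounds the resulting sums by $w\theta_rI(T)+Cw\sqrt{rn}\,\eta^2$, as required. ∎

**Far pairs.** If two states are both stable, the overlap of the agents' best responses equals the overlap of the states. For inequivalent far states this is very unlikely.

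**Lemma 5.** *Fix $T\subseteq V$ and sets $D,D'$ of size at most $n^{1/4}$. Let $\sigma,\sigma'$ be independent and uniform. Let $\mathcal E$ be the event that $s=(D,\sigma)$ and $s'=(D',\sigma')$ are far, inequivalent states. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{i\in T}g_i(s,s')\Big]\le\exp(-n^{2/5}).$$

*Proof.* Assume $|D|\le|D'|$ and put $V'=V\setminus(D\cup D')$. Condition on the labels outside $V'$. The count matrix $N=N^{V'}$ then determines both $P$ and whether $\mathcal E$ holds. Fix one of the at most $(n+1)^{k^2}$ matrices for which it holds.

Let $\tilde P_{ab}=(1-1/n)P_{ab}+1/(nk^2)$. Use Observation 1 in cells with $N_{ab}\ge2$. For all other agents use $g_i\le k^2$, together with $k^2\tilde P_{ab}\ge1/n$. This gives
$$\prod_{i\in T}g_i(s,s')\le e^{\tilde O(n^{1/4})}\prod_{i\in T\cap V'}k^2\tilde P_{\sigma_i\sigma'_i}.$$
So $N$ contributes at most $e^{\tilde O(n^{1/4})}q_N$, where $q_N$ is the probability of obtaining the counts $N$ in the following experiment: draw label pairs independently, from $\tilde P$ on $T\cap V'$ and uniformly on $V'\setminus T$. It suffices to show that $q_N\le\exp(-n^{1/2-o(1)})$.

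Put $Q=N/|V'|$. Its marginals are $1/k+\tilde O(n^{-1/2})$. Let $\rho$ be the operator norm of $kHQH$. Choose $u,v\in\mathbf 1^\perp$ with $|u|^2=|v|^2=k$ and $\sum Q_{ab}u_av_b=\rho$. Since relative entropy is at most the $\chi^2$-divergence,
$$n^{9/10}<I(V)\le nk^2\sum_{a,b}\big(N^V_{ab}/n-k^{-2}\big)^2.$$
Each difference in this sum is $(HQH)_{ab}+\tilde O(n^{-1/2})$. Hence $\rho\ge n^{-1/20-o(1)}\ge n^{-1/5}$.

*Case 1: $\rho\le1-n^{-1/5}$.* Divide each coordinate of $X$ and $Y$ by its standard deviation to obtain $x$ and $y$. This rotates each comparison hyperplane by an angle $\tilde O(n^{-1/2})$, so it changes the top indices with probability $\tilde O(n^{-1/2})$. The cross-covariance of $Hx$ and $Hy$ has norm $\rho+\tilde O(n^{-1/2})$. Lemma 2 yields
$$\sum_{a,b} P_{ab}u_av_b\le\rho-n^{-1/5}/5.$$
The same bound holds for the uniform law, under which the mean is $0$, and hence for $\tilde P$. The counts $N$ require the empirical mean of $u_av_b$ to equal $\rho$. Since $|u_av_b|\le k$, Hoeffding's inequality gives $q_N\le\exp(-n^{3/5-o(1)})$.

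*Case 2: $\rho>1-n^{-1/5}$.* Now
$$\sum_{a,b} Q_{ab}(u_a-v_b)^2=2-2\rho+\tilde O(n^{-1/2})\le3n^{-1/5}.$$
The coordinates of $u$ have variance $1$, so they span an interval of length at least $2$. That interval contains an open subinterval of length $1/k$ with no coordinate of $u$ or $v$. Let $A$ and $B$ index the coordinates of $u$ and $v$ above this gap. Then $A$ is neither empty nor $[k]$.

Call $(a,b)$ *crossing* if exactly one of $a\in A$ and $b\in B$ holds. The number $h$ of agents of $V'$ in crossing cells is at most $3k^2n^{4/5}$. Put $\ell=\max\{1,\lceil h/k^2\rceil\}\le4n^{4/5}$. We claim that
$$\Pr[(\operatorname{top}X,\operatorname{top}Y)\text{ is crossing}]\ge k^{-O(1)}\sqrt{\ell/n}.\tag{7}$$

Choose disjoint sets $J,J'$ of size $\ell$ as follows.

- If $h\ge1$, take $J$ from a largest crossing cell $(a,b)$. Column $b$ has at least $m/2$ agents in noncrossing cells, so we can take $J'$ from one such cell $(a',b)$.
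- If $h=0$ and some column has two nonempty cells $(a,b)$ and $(a',b)$, take one agent from each.
- Otherwise every column has exactly one nonempty cell. No row is empty, so the two partitions agree on $V'$. Inequivalence gives some $j\in D'\setminus D$. Take $J=\{j\}$ and $a=\sigma_j$, and let $J'$ index a fresh Gaussian that occurs in neither $X$ nor $Y$.

Exchanging the $\gamma$-values on $J$ and $J'$ preserves their law and leaves $Y$ unchanged. Let $X^*$ be the new value of $X$. Choose a label $c$ such that exactly one of $a,c$ lies in $A$. If $\operatorname{top}X=a$ and $\operatorname{top}X^*=c$, then one of $(X,Y)$ and $(X^*,Y)$ gives a crossing pair. So the left side of (7) is at least half the probability of this event.

For each label $e$, let $S_e$ be $X_e$ without its terms from $J\cup J'$. These variables are independent, with variances in $[m/2,2m]$. Put $L=\sqrt{m\ln k}$, so that $\sqrt\ell=o(L)$. The event occurs whenever
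$$\sum_{j\in J}\gamma_j\in[\sqrt\ell,2\sqrt\ell],\qquad\sum_{j\in J'}\gamma_j\in[-2\sqrt\ell,-\sqrt\ell],$$
$$S_a\in[4L,5L],\qquad|S_c-S_a|<\sqrt\ell,\qquad S_e\le3L\quad(e\ne a,c).$$
The first two conditions have constant probability. The last has probability at least $1-k\cdot k^{-9/4}$. The densities of $S_a$ and $S_c$ are at least $k^{-36}/\sqrt{4\pi m}$ on $[3L,6L]$. Independence now gives (7).

A uniform pair is crossing with probability at least $1/k$. So the expected number of crossing pairs in the experiment is at least $k^{-O(1)}\sqrt{\ell n}$. This exceeds $2h$, because $h\le k^2\ell$ and $\ell\le4n^{4/5}$. Chernoff's bound gives $q_N\le\exp(-n^{1/2-o(1)})$. ∎

This proof uses near-evenness only through the fact that all coalition sizes are $m+O(\sqrt n)$.

## 4 A Threshold for Control

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $k$ be admissible and let $0\le\beta\le n^{1/4}$. Let $\mathcal D$ be a family of $M$ absent sets, each of size at most $n^{1/4}$. For each $D\in\mathcal D$, let $\mathcal G_D$ be a set of near-even labelings of $V\setminus D$. All of these are fixed before the Gaussian game is drawn. Say that control succeeds if some labeling in some $\mathcal G_D$ is NS.*

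*(a) Control succeeds whp if every $\mathcal G_D$ has density at least $e^{-\beta}$ and*
$$\ln M\ge\Big(1+C_0\frac{\ln k}{k}\Big)\beta+C_0k\ln k.$$

*(b) If every $\mathcal G_D$ has density at most $e^{-\beta}$, then control succeeds with probability at most $Me^{k-\beta}$.*

*Proof.* By Lemma 4(a), each near-even labeling is NS with probability at most $k^{-(n-|D|)}e^k$. A union bound proves (b).

For (a), we reveal the rows in random order and follow the total weight of the surviving states. Draw $D$ uniformly from $\mathcal D$, then a labeling uniformly from $\mathcal G_D$, and then uniform dummy labels. This defines a law $\pi$ on states with
$$\pi(s)\le e^\beta k^{-n}/M.\tag{8}$$
Order the agents uniformly at random. Let $T_t$ consist of the first $t$ agents, and let $\mathcal F_t$ record these agents in order, together with their rows. Put
$$\pi_t(s)=\pi(s)\prod_{i\in T_t}\chi_i^+(s),\qquad Z_t=\sum_s\pi_t(s).$$
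Then $Z_0=1$, and we must show that $Z_n>0$ whp.

Set $\Lambda=40(\beta+k^2)$ and $\nu=C_1w(\beta+k^2)$, where the absolute constant $C_1\ge1$ is chosen in Step 2. Take $C_0=10C_1+3$. Call a pair of states *good at time $t$* if
$$J_t:=I(T_t)+I(V\setminus T_t)\le\Lambda,$$
and *bad* otherwise. Good pairs are near. Let $B_t$ be the sum of $\pi_t(s)\pi_t(s')$ over all bad ordered pairs.

*Step 1: bad pairs have little weight.* Fix the order. Since $\chi_i^+\le\chi_i$, a pair has expected weight at most $\pi(s)\pi(s')\prod_{i\in T_t}g_i(s,s')$. We bound three contributions.

- *Near bad pairs.* Since $w\to0$, Lemma 4(b) bounds the product by $e^{(J_t+k^2)/4}$. By (8) and Lemma 3(b), applied to the independent variables $I(T_t)$ and $I(V\setminus T_t)$, these pairs contribute at most
$$e^{2\beta+k^2/4-\Lambda/4}\,\mathbb Ee^{J_t/2}\le e^{-5(\beta+k^2)}.$$
- *Far inequivalent pairs.* By (8) and Lemma 5, they contribute at most $\exp(2\beta-n^{2/5})$.
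- *Equivalent pairs.* Each state has $k!\,k^{|D|}$ equivalent states. Using $\chi_i(s')\le k$ and Lemma 4(a), the product is at most $\prod_{i\notin D}(k\,\mathbb E\chi_i(s))\le k^{n-|D|}e^k$. These pairs contribute at most $k!\,e^{\beta+k}/M\le e^{-10\nu-k\ln k}$.

Each contribution is at most $e^{-10\nu}n^{-10}$. By Markov's inequality, whp
$$B_t\le e^{-10\nu}n^{-4}\quad\text{for all }t.\tag{9}$$

Let $\tau$ be the first time at which $Z_t<e^{-5\nu}$ or the inequality in (9) fails. Put $\tau=n$ if there is no such time. Write $\langle\cdot\rangle$ for the average under $\pi_t/Z_t$. For $t<\tau$, two independent samples from this law form a bad pair with probability at most $n^{-4}$.

*Step 2: moments of one step.* Let $t<\tau$. The next agent $i$ is uniform among the $r=n-t$ remaining agents, and its row is independent of $\mathcal F_t$. Write
$$Z_{t+1}/Z_t=1+\xi_t-\psi_t,\qquad\xi_t=\langle\chi_i\rangle-1,\qquad\psi_t=\langle\chi_i-\chi_i^+\rangle\ge0.$$
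An agent dislikes all $k$ coalitions with probability $2^{-k}$. Thus
$$\mathbb E[\psi_t\mid\mathcal F_t]\le k2^{-k}=o(1/n).\tag{10}$$

For independent samples $s,s'$, the conditional second moment of $\xi_t$ is the average of
$$\frac1r\sum_{j\notin T_t}\big(g_j(s,s')-\mathbb E\chi_j(s)-\mathbb E\chi_j(s')+1\big).$$
Its conditional mean is the average of $r^{-1}\sum_{j\notin T_t}(\mathbb E\chi_j(s)-1)$. Apply Lemma 4(b) to the good pairs. The bad pairs contribute $O(k^2n^{-4})$. We obtain
$$|\mathbb E[\xi_t\mid\mathcal F_t]|\le\nu_t,\qquad\mathbb E[\xi_t^2\mid\mathcal F_t]\le\nu_t,\qquad\text{where }\nu_t=Cw\Lambda\theta_r/r.\tag{11}$$
Since $\sum_{r=1}^n\theta_r/r\le3$, we can choose $C_1$ so that $\sum_t\nu_t\le\nu$.

*Step 3: there is no sudden loss.* We claim that, for $t<\tau$,
$$\Pr[\xi_t<-1/2\mid\mathcal F_t]\le n^{-2}.\tag{12}$$
Fix the next agent $i$. Independently of its row, sample $q=k^4$ states $s^1,\dots,s^q$ from $\pi_t/Z_t$. Let $E$ be the event that the average of the values $\chi_i(s^j)$ is below $3/4$.

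With probability at least $1-q^2n^{-4}$, every two of the samples form a good pair. Fix such samples. By (4), the vectors $HX^i(s^j)/\sqrt m$ have joint covariance $\mathrm{Id}+K$ with $\|K\|_F=\tilde O(\sqrt{\Lambda/n})=o(1)$. Here the omission of agent $i$ changes each block by only $O(1/m)$.

If $K$ were zero, the values $\chi_i(s^j)$ would be independent, lie in $[0,k]$, and have mean $1$. Hoeffding's inequality would then give $\Pr[E]\le e^{-k^2/8}$. By Lemma 1(b), we conclude that
$$\Pr[E]\le q^2n^{-4}+2e^{-k^2/16}.$$
On the other hand, given a row with $\langle\chi_i\rangle<1/2$, Markov's inequality shows that $E$ has probability at least $1/3$. This proves (12).

*Step 4: the process survives.* The quadratic $1-x+2x^2$ is positive everywhere, and it is at least $1/(1+x)$ for $x\ge-1/2$. So (11) and successive conditioning give
$$\mathbb E\prod_{t<\tau}\frac{\mathbf 1[\xi_t\ge-1/2]}{1+\xi_t}\le\prod_t(1+3\nu_t)\le e^{3\nu},$$
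where a factor is $0$ if its indicator is $0$. By (12), whp all the indicators equal $1$. Since $\nu\to\infty$, Markov's inequality gives $\prod_{t<\tau}(1+\xi_t)\ge e^{-4\nu}$ whp. By (10), whp $\sum_{t<\tau}\psi_t\le1/4$. On these events,
$$Z_\tau\ge\prod_{t<\tau}(1+\xi_t)(1-2\psi_t)\ge\tfrac12e^{-4\nu}>e^{-5\nu}.$$
Together with (9), this shows that whp neither stopping condition holds at time $\tau$. Hence $\tau=n$ and $Z_n>0$. ∎

## 5 Prices of Specific Goals

To apply Theorem 1 we need a density estimate.

**Lemma 6.** *Let $|D|,t\le n^{1/4}$. The near-even labelings of $V\setminus D$ with prescribed labels on $t$ given agents have density at least $k^{-t-6k}$.*

*Proof.* Let $n'=n-|D|-t$ and $\Delta=\sqrt n/k^4$. Choose the first $k-1$ label counts of the free agents within $\Delta/(2k)$ of $n'/k$. There are at least $(\Delta/(2k))^{k-1}$ choices. The last count is then within $\Delta/2$ of $n'/k$, so the labeling is near-even. By Stirling's formula, each such count vector has probability at least $e^{-1}\sqrt n\,(e\sqrt{2m})^{-k}\ge n^{-(k-1)/2}$ under uniform labels. The total is at least $(2k^5)^{-(k-1)}\ge k^{-6k}$. The prescribed labels cost a further factor $k^{-t}$. ∎

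For the lower bounds we count NS partitions of every shape. Call a partition *balanced* if its largest coalition is at most twice as large as its smallest.

**Lemma 7.** *Consider a Gaussian game with $n$ agents.*

*(a) For every $\ell$, the expected number of NS partitions with $\ell$ coalitions is at most $e^{C\ln^2n}(C\ln n)^\ell/\ell!$. The expected total is therefore $e^{O(\ln^2n)}$.*

*(b) The expected number of balanced NS partitions is at most $\exp\big(-(1-o(1))\log_2n\cdot\ln\ln n\big)$.*

*Proof.* Fix positive sizes $n_1,\dots,n_\ell$ with sum $n$, and take independent $X_a\sim N(0,n_a)$. Say that $a$ *wins* if $X_a$ is largest and positive. Let $q_a$ be the probability of this, so that $\sum_aq_a=1-2^{-\ell}$.

The probability that no member of coalition $a$ wants to move is at most $2q_a^{n_a}$. For $n_a\ge2$ this is Observation 1. For $n_a=1$ the probability is $2^{1-\ell}\le2q_a$. So the expectation in (a) is at most
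$$\frac{2^\ell}{\ell!}\sum_{n_1,\dots,n_\ell}\binom{n}{n_1,\dots,n_\ell}\prod_aq_a^{n_a}.\tag{13}$$
Put $y_a=nq_a/n_a$. We have $\ln y\le y-1-(1-\sqrt y)^2$ and $\sum_an_a(y_a-1)\le0$. By Stirling's formula, each term of the sum is at most
$$e\sqrt n\prod_a\omega_a,\qquad\omega_a=n_a^{-1/2}\exp\big(-n_a(1-\sqrt{y_a})^2\big).$$

Call $a$ *steep* if $\mathbb E[X_a^2/n_a\mid a\text{ wins}]\ge10$. A *cluster* is a set of steep indices whose sizes are within a factor of two. We show that a cluster contributes little unless its sizes are almost equal.

Let $a,c$ belong to a cluster, with $\lambda=n_a/n_c\in[1,2]$. At $x>0$, the ratio of the densities of "$a$ wins with value $x$" and "$c$ wins with value $x$" is
$$\lambda^{-1/2}\exp\Big(\frac{x^2}{2n_c}\big(1-\lambda^{-1}\big)\Big)\frac{\Phi(x/\sqrt{n_c})}{\Phi(x/\sqrt{n_a})}.$$
The last factor is at least $1$, and $1-\lambda^{-1}\ge\frac12\ln\lambda$. Since $c$ is steep, Jensen's inequality gives $q_a/q_c\ge\lambda^2$. Thus $y_a\ge\lambda y_c$, which implies
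$$|1-\sqrt{y_a}|+|1-\sqrt{y_c}|\ge1-\lambda^{-1/2}.$$
Square this and average over all pairs in a cluster $S$ of mean size $\bar n$. We get
$$\sum_{a\in S}n_a(1-\sqrt{y_a})^2\ge\sum_{a\in S}\frac{(n_a-\bar n)^2}{C\bar n},$$
and hence
$$\prod_{a\in S}\omega_a\le\prod_{a\in S}\sqrt{2/\bar n}\,\exp\Big(-\frac{(n_a-\bar n)^2}{C\bar n}\Big).$$
The right side depends only on the sizes in $S$. There are at most $n$ possible values of $\bar n$, so its sum over these sizes is at most $nC^{|S|}$.

For (a), choose $\ell_0=O(\ln n)$ with $\Phi(4)^{\ell_0}\le n^{-2}$. Call the $\min\{\ell,\ell_0\}$ largest coalitions *large*. Call any other coalition *weak* if $y_a\le1/4$. Each remaining index has $q_a\ge1/(4n)$, while
$$\Pr[a\text{ wins and }X_a\le4\sqrt{n_a}]\le\Phi(4)^{\ell_0}\le n^{-2}.$$
It is therefore steep. Group the remaining indices into at most $1+\log_2n$ clusters according to $\lfloor\log_2n_a\rfloor$.

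There are at most $(3+\log_2n)^\ell$ ways to assign these roles to the indices. Fix one and sum over the sizes. The large indices contribute at most $n^{\ell_0}$. Each weak index contributes at most $\sum_{j\ge1}e^{-j/4}\le4$. The clusters contribute at most $n^{1+\log_2n}C^\ell$. Substituting into (13) proves (a).

For (b), put $\ell_1=\log_2n-3\log_2\ln n$. If $\ell\le\ell_1$, the sum in (13) has at most $n^\ell$ terms, each at most $(1-2^{-\ell})^n\le e^{-\ln^3n}$. This contribution is negligible. If $\ell>\ell_1$ and the sizes are balanced, then
$$\Pr[a\text{ wins and }X_a\le4\sqrt{n_a}]\le\Phi(4\sqrt2)^{\ell-1},\qquad q_a\ge(1-\Phi(9))\,\Phi(9/\sqrt2)^{\ell-1}.$$
As $9/\sqrt2>4\sqrt2$, every index is steep, and the indices form one cluster. These partitions contribute at most $\sum_{\ell>\ell_1}en^{3/2}C^\ell/\ell!$, which proves (b). ∎

**Theorem 2.** *Let $k$ be admissible and let $t\le n^{o(1)}$. In a Gaussian game, under either DelAg or AddAg with a pool as in Section 2, each of the following holds whp.*

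1. *A balanced NS partition has price $\Theta(\log\log n)$. This remains true if we also prescribe a grouping of at most $\log_2n$ targets.*
2. *An NS partition into exactly $k$ coalitions whose sizes differ by at most one has price $(\frac12+o(1))\,k\ln n/\ln p$.*
3. *If $k\ge\ln^3n$, placing $k$ targets in distinct coalitions has price $\Theta(k\ln k/\ln p)$.*
4. *Let $t\ge k^2$ targets be split into $k$ given groups of equal size. Making two targets share a coalition exactly when they share a group has price $(1+o(1))\,t\ln k/\ln p$.*
5. *If $t\ge\ln^3n$, placing $t$ targets in one coalition has price $\Omega(t/\ln p)$ and $O(t\ln\ln n/\ln p)$.*

*Items 3–5 put no restriction on the number or sizes of the coalitions.*

*Proof.* Let $\mathcal D$ consist of the absent sets reachable with at most $d$ actions. By (1), Theorem 1(a) applies once
$$d\ln p\ge(1+o(1))\beta+Ck\ln k.\tag{14}$$
Each lower bound is a union bound over $\mathcal D$. Lemma 7 applies to each subgame, which has $(1-o(1))n$ agents.

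*Item 1.* Take $k=\lceil2\log_2n\rceil$. By Lemma 6, we may use $\beta=7k\ln k$ in (14), giving $d=O(\log\log n)$. By Lemma 7(b), success requires $d\ln p\ge(1-o(1))\log_2n\cdot\ln\ln n$.

*Item 2.* These labelings are near-even. They have at most $2^k$ size vectors, so by Stirling's formula their density is
$$\exp\big(-\tfrac{k-1}2\ln n+O(k\ln k)\big)=\exp\big(-(\tfrac12+o(1))k\ln n\big).$$
Apply both parts of Theorem 1.

*Item 3.* Give the targets distinct labels and use $\beta=7k\ln k$ in (14). Conversely, a successful partition has at least $k$ coalitions. By Lemma 7(a) and $k\ge\ln^3n$, the expected number of such NS partitions in one subgame is at most $k^{-k/3}$.

*Item 4.* Give each group its own label and use $\beta=(t+6k)\ln k$ in (14). For the lower bound, the number of ways to split the targets into $k$ equal groups is
$$\Gamma=\frac{t!}{((t/k)!)^k\,k!}=\exp\big((1-o(1))\,t\ln k\big).$$
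By symmetry, all these splits are equally likely to be achievable. Each NS partition realizes at most one of them. By Lemma 7(a), the given split is achievable with probability at most $|\mathcal D|e^{O(\ln^2n)}/\Gamma$. Finally, $\ln^2n=o(t\ln k)$.

*Item 5.* Take $k=\lceil2\log_2n\rceil$ and $\beta=(t+6k)\ln k$ for the upper bound. For the lower bound, a fixed coalition of size $j\ge2$ gives all its members nonnegative utility with probability $2^{-j}$. Since
$$\sum_{j\ge4n/5}\binom nj2^{-j}\le2^{0.73n-0.8n},$$
whp no NS partition of any subgame has a coalition of size $4n/5$ or more. A partition without such a coalition unites $t$ uniformly chosen present agents with probability at most $0.81^{t-1}$. By symmetry within each subgame and Lemma 7(a), success has probability at most $|\mathcal D|e^{O(\ln^2n)}0.81^{t-1}+o(1)$. ∎

**Sensitivity of attacks.** Theorems 1 and 2 establish existence and do not give an efficient algorithm. The next result, in the spirit of overlap-gap arguments [8], shows an obstacle to finding near-even attacks. It holds regardless of running time.

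**Theorem 3.** *Let $k$ be admissible. Suppose a procedure maps a Gaussian game to an absent set of size at most $n^{1/5}$ and a near-even labeling, and that its output is NS with probability $q$. Redraw all utilities of and for one uniformly random agent, and rerun the procedure with the same random bits. With probability at least $q^2-o(1)$, every coalition of the first output meets every coalition of the second in $(1+o(1))\,n/k^2$ agents.*

*Proof.* Let $j$ be the chosen agent. Given $j$, the unchanged utilities, and the random bits, the two runs are independent and identically distributed. By Jensen's inequality, both succeed with probability at least $q^2$.

Treat the redrawn agent as a new agent $j'$. Both inputs are then subgames of one Gaussian game on $n+1$ agents, and the outputs have absent sets $D\cup\{j'\}$ and $D'\cup\{j\}$. Since $j$ is independent of the first run, $j\notin D$ whp. In that case the outputs are inequivalent.

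Apply Lemma 5 to the larger game, with $T$ the set of all agents. The change from $n$ to $n+1$ is harmless by the remark after that lemma. Summing over absent sets, the expected number of far, inequivalent pairs of NS states is at most $\exp(\tilde O(n^{1/5})-n^{2/5})=o(1)$. So, except with probability $o(1)$, two successful outputs are near, and (3) applies. ∎

## 6 Conclusion

For Nash stability in Gaussian games, and within the ranges of Theorem 1, counting the available interventions determines which near-even goals can be achieved. For dictating or separating target agents as in Theorem 2, partitions of other shapes do not lower the order of the price.

Three questions remain. First, the bounds for uniting $t$ targets differ by a factor of $\log\log n$. Second, the proofs use Gaussian utilities, and we do not know whether the same prices hold for other centered distributions. Third, Theorem 3 excludes only procedures that are insensitive to a single agent. Whether some polynomial-time algorithm can find these attacks is open.
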